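# Inverse problems with unknown operator: the minimax risk of every signal class

Claude

*Autonomous unpublished manuscript*

**Abstract:** A signal $f$ is to be recovered from a noisy observation of $Tf$. The linear operator $T$ is seen only through $N$ noisy training pairs, whose signals are distributed like $f$. We determine the minimax prediction risk of this problem for every compact signal class in a Hilbert space, up to powers of $\log N$ and an additive term of order $1/N$. The operator is only assumed to be bounded, and the lower bound requires only that there are enough measurements. The risk is the sum of an average of squared Kolmogorov widths and a rate–distortion functional, in which distortion is measured in the ridge norms of the signal distribution. The same functional gives the optimal risk for each individual distribution of bounded leverage. As an application, we obtain the $L^2$ minimax rates over Besov balls for unknown smoothing operators that need not be translation invariant. The upper bound comes from chaining along the ridge parameter, and the lower bound from chaining along the strength of a random operator.

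## 1. Introduction

Let $f$ be a random element of a Hilbert space $\mathbb H$, with distribution $\Pi$ supported in a compact set $K$. We want to recover $f$ from

$$Y=Tf+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_m),\tag{1}$$

where the linear operator $T:\mathbb H\to\mathbb R^m$ is unknown. In its place we are given training pairs $(f_i,Y_i)$ with

$$f_i\sim\Pi,\qquad Y_i=Tf_i+\delta\xi_i,\qquad \xi_i\sim\mathcal N(0,I_m),\qquad i=1,\dots,N.\tag{2}$$

The white noise version of this model was studied by del Álamo [10], who took $K$ to be a ball of $s$-Hölder functions of $d$ variables, $T$ a translation invariant $\beta$-smoothing operator, and $\delta=\sigma$. His bound for the squared $L^2$ risk of a trained U-net is $\sigma^{4s/(2s+2\beta+d)}+N^{-s/(2s+2\beta+3d/2)}$, up to logarithms. He left open the optimal dependence on $N$, the case of general operators, and that of unequal noise levels. He also asked for the optimal rate attached to a given distribution $\Pi$, together with a lower bound.

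These are instances of one question: *which property of the signals determines how well training data can replace a model?* We answer it for arbitrary $K$. Let $\mathcal R$ be the minimax value of $\mathbb E|T(\hat f-f)|^2$ over all distributions on $K$ and all operators of norm at most one. Theorem 1 shows that, if $m$ is not too small,

$$\mathcal R\ \approx\ \sup_\Pi\Phi(\Pi)+\frac1N\sum_{k<N}d_k(K)^2,\tag{3}$$

up to powers of $\log N$ and a term of order $1/N$. Here $d_k(K)$ are the Kolmogorov widths of $K$, and

$$\Phi(\Pi)=\sup_{\lambda>0}\ \inf_Z\Big\{\mathbb E\big\langle f-Z,\ \lambda(N\Sigma_\Pi+\lambda)^{-1}(f-Z)\big\rangle+\sigma^2\Big(1+\frac{m\delta^2}{\lambda}\Big)I(f;Z)\Big\}.\tag{4}$$

In this formula $\Sigma_\Pi=\mathbb E f\otimes f$, the infimum runs over all $\mathbb H$-valued random elements $Z$ coupled with $f$, and $I$ denotes mutual information. The set $K$ need not be convex or symmetric. It may consist of sparse vectors or low rank matrices, or be the range of a generative model.

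Although (3) concerns the prediction error, its proof also gives sharp reconstruction rates. For a Besov ball $B^s_{p,q}$ and an unknown $\beta$-smoothing operator, Theorem 2 shows that the squared $L^2$ minimax risk is, up to logarithms,

$$\varepsilon^2=\max\Big\{\sigma^{\frac{4s}{2s+2\beta+d}},\ \ \sigma^{\frac{2t}{t+\beta}},\ \ \Big(\frac{\sigma^2\delta^2}{N}\Big)^{\frac{t}{2t+2\beta+d}},\ \ N^{-\min\{1,2t/d\}}\Big\},\tag{5}$$

where $t=s-d(1/p-1/2)_+$.

Our results are statistical. The lower bounds apply to every method, including every network architecture, but we make no claim that our estimator can be computed efficiently.

### *1.1. Inverse problems with unknown operator*

Efromovich and Koltchinskii [12] obtained minimax rates when the training signals are orthonormal. Hoffmann and Reiß [16] treated Besov classes when the whole operator is observed in white noise, and Spokoiny [25] gave finite sample expansions in a related model. In [7, 19] the singular vectors are known and the singular values are noisy. In these works the information on $T$ is prescribed by the model. In (2) it depends on $\Pi$, which may excite some directions weakly or rarely.

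For random training pairs, Holler [17] and Buskulic et al. [6] bounded the sample complexity of learning the best *linear* reconstruction. Aspri, Korolev and Scherzer [2] studied regularization by projection onto the training data; like them, we work with linear combinations of training pairs. Rates for learning the *forward* operator are given in [8, 9]. The survey [23] notes that a comparable theory for the inverse map is missing. To our knowledge, no two-sided bound was available for general $K$ or $\Pi$.

### *1.2. Why ridge norms*

For $w\in\mathbb R^N$, the pair $(\sum_iw_if_i,\sum_iw_iY_i)$ is a synthetic training pair with noise level $\delta|w|$. Comparing $Y$ with it produces the inner product of two independent noise vectors, which has size $\sigma\delta\sqrt m\,|w|$. Selecting one of $e^I$ synthetic pairs therefore costs about

$$\sigma\delta|w|\sqrt{mI}\ \le\ \lambda|w|^2+\frac{m\sigma^2\delta^2}{\lambda}\,I .$$

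The last term appears in (4). The term $\lambda|w|^2$ combines with the error of synthesizing a signal $h$, since

$$\min_w\Big\{\Big\|h-\sum_iw_if_i\Big\|^2+\lambda|w|^2\Big\}=\lambda\langle h,(S+\lambda)^{-1}h\rangle,\qquad S=\sum_if_i\otimes f_i .$$

Different parts of a signal call for different values of $\lambda$, so our estimator uses all dyadic values at once.

### *1.3. Literature on entropy and minimax risk*

For known models, the description of minimax rates by entropy or information goes back to Le Cam and Birgé; see [4, 26, 27]. Formula (3) is a counterpart for a model that has to be learned. A product of training and test noise is known to govern high-dimensional classification [18] and likelihood-free testing [15], where there are two hypotheses.

We use several existing ideas. Subtracting the variance of a noisy design from a least squares criterion is standard in errors-in-variables regression [20]. Chaining was combined with relative entropy bounds in [1, 3]. Leave-one-out arguments for leverage scores appear in [14, 22]. The lower bound for the widths uses the restricted invertibility principle of Bourgain and Tzafriri [5], in the form of [24].

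### *1.4. Contributions*

Our main contribution is the functional (4), with matching upper and lower bounds. It cannot be replaced by a combination of covering numbers and widths: Example 2 gives two classes that agree in both respects, up to logarithms, and whose risks differ polynomially. Our second contribution is the rate (5). It requires neither translation invariance nor a wavelet-vaguelette decomposition, and it covers the spatially inhomogeneous classes $p<2$.

### *1.5. Organization of the paper*

Section 2 contains the assumptions, the estimator, the theorems and an outline of the proof. Section 3 discusses limitations, and Section 4 contains the proofs.

## 2. Results

### *2.1. Assumptions*

**Assumption 1.** $\mathbb H$ is a real separable Hilbert space, $K\subset\mathbb H$ is compact, and $L=\max_{g\in K}\|g\|>0$. The signals and noise vectors in (1) and (2) are independent, $N\ge3$, and the noise levels are known and satisfy $0<\delta\le\sigma$.

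**Notation.** We write $\ell=\log N$, $|\cdot|$ for Euclidean norms, $\preceq$ for the order of self-adjoint operators, and $\mathrm{KL}$ for relative entropy. The letters $c,C$ denote positive numerical constants, except in Theorem 2 and its proof, where they may depend on $s,p,q,d,\beta,\kappa$. The set of all distributions on $K$ is $\mathcal P_K$. Throughout, $\mathcal P\subseteq\mathcal P_K$ is nonempty, convex and weakly closed. The main cases are $\mathcal P=\mathcal P_K$ and $\mathcal P=\{\Pi\}$.

**Definition 1** (Minimax risk). We set

$$\mathcal R(\mathcal P)=\inf_{\hat f}\ \sup_{\Pi\in\mathcal P}\ \sup_{\|T\|\le1}\ \mathbb E|T(\hat f-f)|^2,$$

where $\hat f$ ranges over all $\mathbb H$-valued measurable functions of $Y$ and the training pairs.

**Definition 2** (Ridge norms and widths). For a bounded operator $A\succeq0$ and $\lambda>0$, let

$$\|h\|_{A,\lambda}^2=\lambda\langle h,(A+\lambda)^{-1}h\rangle,\qquad a_\lambda^2=\sigma^2(1+m\delta^2/\lambda).$$

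This norm increases with $\lambda$, decreases with $A$, and is at most $\|h\|$. The distortion in (4) is $\mathbb E\|f-Z\|^2_{N\Sigma_\Pi,\lambda}$. We put $\Phi(\mathcal P)=\sup_{\Pi\in\mathcal P}\Phi(\Pi)$ and

$$d_k=\inf_{\dim V\le k}\ \max_{g\in K}\operatorname{dist}(g,V),\qquad \mathcal W=\frac1N\sum_{k=0}^{N-1}d_k^2,$$

where $V$ ranges over linear subspaces. Note that $\mathcal W\ge L^2/N$. We say that $\Pi$ has *bounded leverage* if $f\otimes f\preceq\frac{N}{200\ell}\Sigma_\Pi$ almost surely.

The next assumption is used only for lower bounds.

**Assumption 2.** $m\ge32\ell$ and $m\ge\min\{\dim\mathbb H,N\}$.

**Definition 3** (Besov balls and smoothing operators). Fix an orthonormal periodic wavelet basis of $L^2([0,1]^d)$, with the constant function included in level $0$. Level $j\ge0$ has $n_j$ elements, where $2^{jd}\le n_j\le2^{(j+1)d}$. Let $Q_j$ be the projection onto this level and $c_j(g)$ the vector of coefficients. Put $\|g\|_{H^r}^2=\sum_j2^{2jr}\|Q_jg\|_{L^2}^2$. For $1\le p,q\le\infty$ and $t=s-d(1/p-1/2)_+>0$, let

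$$\mathcal B=\Big\{g:\ \big\|\big(2^{j(s+d/2-d/p)}\|c_j(g)\|_{\ell^p}\big)_{j\ge0}\big\|_{\ell^q}\le1\Big\}.$$

For $\beta\ge0$ and $\kappa\ge8$, let $\mathcal T$ be the set of all linear operators on $L^2$ such that, for all $g$,

$$\kappa^{-1}\|g\|_{L^2}\le\|Tg\|_{H^\beta}\le\kappa\|g\|_{L^2},\qquad \|Tg\|_{H^{t+\beta}}\le\kappa\|g\|_{H^t}.$$

### *2.2. Formalization of the estimator*

Define $F:\mathbb R^N\to\mathbb H$ by $Fw=\sum_iw_if_i$, so that $S=FF^*$. Let $J=\lceil2\log_2N\rceil$ and, for $k=0,\dots,J$,

$$\lambda_k=2^kL^2/N,\qquad\|\cdot\|_k=\|\cdot\|_{S,\lambda_k},\qquad a_k=a_{\lambda_k},\qquad B_k=\{z\in\mathbb H:\|z\|_k^2\le\lambda_k\}.$$

The sets $B_k$ increase with $k$ and the numbers $a_k$ decrease.

**Definition 4** (Chained ridge estimator). For $k=1,\dots,J$, let $\mu_k$ be a finitely supported probability measure on $B_k$, which may depend on $f_1,\dots,f_N$.

- *Encoding.* For $g\in K$, let $\rho_{g,k}(dz)\propto e^{-\|g-z\|_k^2/a_k^2}\mu_k(dz)$ and $\rho_g=\bigotimes_{k=1}^J\rho_{g,k}$. Put

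$$\mathrm{pen}_k(g)=-a_k^2\log\int e^{-\|g-z\|_k^2/a_k^2}\mu_k(dz)=\int\|g-z\|_k^2\,\rho_{g,k}(dz)+a_k^2\,\mathrm{KL}(\rho_{g,k},\mu_k),\tag{6}$$

  and $\mathrm{pen}(g)=\|g\|_0^2+\sum_{k=1}^J\mathrm{pen}_k(g)$.

- *Synthesis.* For a path $z=(z_1,\dots,z_J)$, set $z_0=0$ and

$$v^k=F^*(S+\lambda_k)^{-1}(z_k-z_{k-1}),\qquad w^k=v^1+\dots+v^k,\qquad w=w^J.$$

- *Comparison.* Define the contrast

$$\Gamma_0(g)=\int\Big(\Big|Y-\sum_iw_iY_i\Big|^2-m\delta^2|w|^2\Big)\rho_g(dz),\qquad\Gamma(g)=4\,\Gamma_0(g)+320J^2\,\mathrm{pen}(g).$$

The estimator $\hat f$ is a measurable minimizer over $K$ of the continuous function $\Gamma$.

The measures $\mu_k$ are chosen in Proposition 3. They depend on the family $\mathcal P$, but not on $T$ or on the true member of $\mathcal P$.

### *2.3. Main results*

**Theorem 1.** Let Assumption 1 hold.

(a) The chained ridge estimator satisfies

$$\sup_{\Pi\in\mathcal P}\ \sup_{\|T\|\le1}\ \mathbb E|T(\hat f-f)|^2\le C\ell^4\big(\Phi(\mathcal P)+\mathcal W\big).$$

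(b) Under Assumption 2,

$$\frac{c}{\ell^{2}}\big(\Phi(\mathcal P_K)+\mathcal W\big)\ \le\ \mathcal R(\mathcal P_K)+\frac{L^2}N\ \le\ C\ell^4\big(\Phi(\mathcal P_K)+\mathcal W\big).$$

(c) Under Assumption 2, every family $\mathcal P$ satisfies $\Phi(\mathcal P)\le C\ell(\mathcal R(\mathcal P)+\mathcal W)$. If its members have bounded leverage, then

$$\frac c\ell\Big(\Phi(\mathcal P)+\frac{L^2}N\Big)\ \le\ \mathcal R(\mathcal P)+\frac{L^2}N\ \le\ C\ell^4\Big(\Phi(\mathcal P)+\frac{L^2}N\Big).$$

**Remark 1** (Reconstruction error). A general operator need not be injective, which is why Theorem 1 uses the prediction error. Suppose that the true operator satisfies a stability estimate $\|g-g'\|^2\le\omega(|T(g-g')|^2)$ on $K$, with $\omega$ concave and increasing. Since $\hat f\in K$, Jensen's inequality gives $\mathbb E\|\hat f-f\|^2\le\omega(\mathbb E|T(\hat f-f)|^2)$. The estimator does not need to know $\omega$.

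The following bound is often enough to evaluate $\Phi$.

**Proposition 1** (Entropy bound). Let $H(\eta)$ be the logarithm of the least number of balls of radius $\eta$ that cover $K$. For all $\eta>0$ and $k\ge0$,

$$\Phi(\mathcal P_K)\le\eta^2+d_k^2+\sigma^2H(\eta)+\sqrt{\sigma^2H(\eta)\cdot\frac{\delta^2mk}{N}}.$$

Here $\sigma^2H(\eta)$ is the usual stochastic error for a known operator, and $\delta^2mk/N$ is the in-sample error of fitting an $m\times k$ matrix by least squares. The second enters only through its geometric mean with the first.

**Example 1** (Sparse vectors and low rank matrices). Let $K$ be a subset of the unit ball of $\mathbb R^n$ that is invariant under a compact group of orthogonal maps acting irreducibly. Suppose that $K$ contains the unit ball of a $k$-dimensional subspace, and that $H(\eta)\le Ck\log(2n/\eta)$ for $\eta\le1$. This covers $k$-sparse vectors. It also covers $n_1\times n_1$ matrices of rank at most $r_1$, with $n=n_1^2$ and $k=r_1n_1$. Under Assumption 2, and up to powers of $\log(nN)$,

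$$\mathcal R(\mathcal P_K)+\frac1N\ \approx\ \min\Big\{1,\ \sigma^2k+\sigma\delta\sqrt{\frac{mnk}N}+\frac nN\Big\}.\tag{7}$$

**Example 2** (Entropy and widths do not determine the risk). Let $m=n$, $k=n^{1/2}$, $N=n^{5/4}$ and $\sigma^2=\delta^2=n^{-3/4}$, where $n$ is a large fourth power. Let $K$ consist of the $k$-sparse vectors in the unit ball of $\mathbb R^n$. Let $K'\subset K$ consist of those that are either 1-sparse or supported in $\{1,\dots,k\}$.

Both sets have entropy of order $k$, up to logarithms, at all scales between $1/N$ and $1/2$. Both have $d_j\asymp1$ for $j\le n/2$ and $d_n=0$. Nevertheless, up to logarithms, the minimax risk is $n^{-1/8}$ for $K$ and $n^{-1/4}$ for $K'$.

Both examples are verified in Section 4.5.

**Theorem 2.** In the setting of Definition 3, suppose that we observe $dY=Tf\,dx+\sigma\,dW$ and $N\ge3$ pairs $(f_i,Y_i)$ with $dY_i=Tf_i\,dx+\delta\,dW_i$. The signals $f,f_i\sim\Pi$ and the white noise processes are independent, and $0<\delta\le\sigma\le1$. With $\varepsilon$ as in (5),

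$$c\,\varepsilon^2\ \le\ \inf_{\hat f}\ \sup_{\Pi\in\mathcal P_{\mathcal B}}\ \sup_{T\in\mathcal T}\ \mathbb E\|\hat f-f\|_{L^2}^2\ \le\ C\ell^7\varepsilon^2 .$$

**Remark 2** (Regimes). Up to logarithms, the first two terms in (5) are the dense and sparse rates for a known operator; compare [11].

- If $p\ge2$, only the first and last terms matter. In particular, for periodic Hölder balls the exponent $s/(2s+2\beta+3d/2)$ of [10] is replaced by $\min\{1,2s/d\}$.
- If $p<2$, the third term can dominate. Take $d=s=p=\beta=1$ and $\delta=\sigma$, which corresponds to signals of bounded variation. The rate is $N^{-1}$ for $N\le\sigma^{-4/7}$. It then slows to $\sigma^{1/2}N^{-1/8}$, and it reaches the known-operator rate $\sigma^{2/3}$ at $N=\sigma^{-4/3}$.

### *2.4. Structure of the proof*

One quantity accounts for all signals that are poorly represented in the training set. Write $\Sigma=\Sigma_\Pi$, with eigenvalues $s_1\ge s_2\ge\dots$. Let $N'=\lfloor N/2\rfloor$, $S'=\sum_{i\le N'}f_i\otimes f_i$ and $[x]_\lambda=x\mathbf 1\{x>\lambda\}$. Define

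$$\Lambda(\Pi)=\frac{L^2}N+\sum_{j>N}s_j+\sup_{\lambda>0}\mathbb E\big[\|f\|_{N\Sigma,\lambda}^2\big]_\lambda+\sup_{\lambda>0}\mathbb E\big[\|f\|_{S',\lambda}^2\big]_\lambda .$$

**Proposition 2** (Oracle inequality). Fix $f,f_1,\dots,f_N\in K$ and the measures $\mu_k$. If $\|T\|\le1$, then, with expectation over the noise,

$$\mathbb E\sup_{g\in K}\big\{|T(g-f)|^2-\Gamma(g)+\Gamma(f)\big\}\le704J^2\,\mathrm{pen}(f).$$

**Proposition 3** (Choice of the measures). The $\mu_k$ can be chosen as measurable functions of $f_1,\dots,f_N$ so that $\mathbb E\,\mathrm{pen}(f)\le C\ell^2(\Phi(\mathcal P)+\Lambda(\Pi))$ for every $\Pi\in\mathcal P$.

**Proposition 4** (Leverage). Every $\Pi\in\mathcal P_K$ satisfies $\Lambda(\Pi)\le C\mathcal W$. If $\Pi$ has bounded leverage, then $\Lambda(\Pi)\le2L^2/N$.

**Proposition 5** (Information lower bound). Under Assumption 2, $\Phi(\Pi)\le C\ell\big(\mathcal R(\{\Pi\})+\Lambda(\Pi)\big)$.

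**Proposition 6** (Width lower bound). Under Assumption 2, $\mathcal W\le C\big(\ell\,\mathcal R(\mathcal P_K)+L^2/N\big)$.

*Proof of Theorem 1.* Since $\Gamma(\hat f)\le\Gamma(f)$, Propositions 2 and 3 bound the risk of $\hat f$ by $C\ell^4(\Phi(\mathcal P)+\Lambda(\Pi))$. Proposition 4 then gives all the upper bounds. The lower bounds in (c) follow from Propositions 4 and 5, because $\mathcal R(\{\Pi\})\le\mathcal R(\mathcal P)$ for $\Pi\in\mathcal P$. Together with Proposition 6 they give the lower bound in (b). □

## 3. Conclusion and outlook

The cost of not knowing the operator has two sources. A new signal may point in directions that the training set has missed, and the widths measure this. In the remaining directions the operator is seen through noise. This raises the price of each unit of information about $f$ by an amount that depends on how strongly $\Pi$ excites the direction, and $\Phi$ measures this.

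Several questions remain open. We have not optimized the logarithms, and we do not treat $\delta>\sigma$. The upper bound holds for every $m$, but we do not know the exact rate when $m$ is much smaller than both $N$ and $\dim\mathbb H$. Our lower bounds use unstructured operators, so prior knowledge such as translation invariance may allow faster rates. Finally, it would be of interest to know for which classes $K$ a trained network, or any polynomial time method, attains (3).

## 4. Proofs

### *4.1. Proof of Proposition 2*

**Step 1: deterministic bounds.** If $v=F^*(S+\lambda)^{-1}h$, then $h-Fv=\lambda(S+\lambda)^{-1}h$, and therefore

$$\|h-Fv\|^2+\lambda|v|^2=\|h\|_{S,\lambda}^2.\tag{8}$$

Consider a path with $z_k\in B_k$ for all $k$. Since $z_{k-1}$ and $z_k$ both lie in $B_k$, (8) gives $|v^k|\le2$. Hence $|w^k|\le2J$.

Let $\Delta=\sum_{k=1}^J\|z_k-z_{k-1}\|_k^2$. As $\|\cdot\|_k^2\le2\|\cdot\|_{k-1}^2$, we have $\Delta\le6\sum_{k=0}^J\|g-z_k\|_k^2$ for every $g$. As $\lambda_J\ge NL^2\ge\|S\|$, we also have $\|\cdot\|^2\le2\|\cdot\|_J^2$. Writing

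$$g-Fw=(g-z_J)+\sum_{k=1}^J(z_k-z_{k-1}-Fv^k)$$

and using (8), we get $\|g-Fw\|^2\le4\|g-z_J\|_J^2+2J\Delta$. By (6) and (8), it follows that

$$\int\sum_{k=1}^J\lambda_k|v^k|^2\,d\rho_g\le6\,\mathrm{pen}(g),\qquad\int\|g-Fw\|^2\,d\rho_g\le16J\,\mathrm{pen}(g).\tag{9}$$

**Step 2: exponential moments.** With $w^0=0$, put

$$h=T(f-Fw),\qquad\zeta_k=\sigma\xi-\delta\sum_iw^k_i\xi_i,\qquad\chi_k=|\zeta_k|^2-m\delta^2|w^k|^2.$$

The integrand of $\Gamma_0$ equals

$$|h|^2+2\langle h,\zeta_J\rangle+\chi_0+\sum_{k=1}^J(\chi_k-\chi_{k-1}),$$

and $\chi_0$ does not depend on the path.

For a fixed path, $\zeta_k$ has independent centered Gaussian coordinates of variance at most $5J^2\sigma^2$. Hence $\mathbb Ee^{X/\gamma}\le1$ for

$$X=\pm2\langle h,\zeta_J\rangle-\tfrac12|h|^2,\qquad\gamma=20J^2\sigma^2.\tag{10}$$

Next, let $(A,B)$ be a centered Gaussian pair whose standard deviations have product at most $b$. Then $AB$ has the law of $b_1G_1^2-b_2G_2^2$, with $G_1,G_2$ independent standard normal variables and $b_1^2+b_2^2\le b^2$. Since $\log\mathbb Ee^{x(G_1^2-1)}\le2x^2$ for $|x|\le1/4$, we obtain

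$$\log\mathbb Ee^{\pm(AB-\mathbb EAB)/\gamma}\le2b^2/\gamma^2\qquad\text{for }\gamma\ge4b.$$

The increment $\chi_k-\chi_{k-1}$ is the centered version of $\langle\zeta_k-\zeta_{k-1},\zeta_k+\zeta_{k-1}\rangle$. It is thus a sum of $m$ independent centered products, with $b=5J\sigma\delta|v^k|\le10J\sigma^2$. Because $a_k^2\ge\max\{\sigma^2,m\sigma^2\delta^2/\lambda_k\}$, we find $\mathbb Ee^{X/\gamma}\le1$ also for

$$X=\pm(\chi_k-\chi_{k-1})-2J\lambda_k|v^k|^2,\qquad\gamma=40Ja_k^2.\tag{11}$$

**Step 3: change of measure.** Suppose that $\mathbb Ee^{X(z)/\gamma}\le1$ for every $z$ in the support of $\mu$. Then $U=\gamma\log\int e^{X/\gamma}d\mu$ has $\mathbb EU\le0$ by Jensen's inequality. Moreover, the Gibbs variational principle gives $\int X\,d\rho\le U+\gamma\,\mathrm{KL}(\rho,\mu)$ simultaneously for all $\rho$.

We apply this to (10) with $\mu=\bigotimes_k\mu_k$ and $\rho=\rho_g$. By (6), the entropy term is at most $20J^2\mathrm{pen}(g)$.

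The variable in (11) depends only on $z_1,\dots,z_k$, so there we use only the first $k$ factors. Since $a_k\le a_i$ for $i\le k$, its entropy term is

$$40Ja_k^2\sum_{i\le k}\mathrm{KL}(\rho_{g,i},\mu_i)\le40J\,\mathrm{pen}(g).$$

Summing these bounds and using (9), we find random variables $U_\pm$ with $\mathbb EU_\pm\le0$ such that, for all $g\in K$,

$$\pm\Big(\Gamma_0(g)-\chi_0-\int|h|^2d\rho_g\Big)\le\frac12\int|h|^2d\rho_g+72J^2\mathrm{pen}(g)+U_\pm .$$

Now $|T(g-f)|^2\le2|h|^2+2\|g-Fw\|^2$ and $|h|\le\|f-Fw\|$. Together with (9), this gives

$$\Gamma_0(g)-\chi_0\ge\tfrac14|T(g-f)|^2-80J^2\mathrm{pen}(g)-U_-,\qquad\Gamma_0(f)-\chi_0\le96J^2\mathrm{pen}(f)+U_+ .$$

Hence the supremum in the proposition is at most $704J^2\mathrm{pen}(f)+4(U_++U_-)$. □

### *4.2. Leverage bounds*

Put $\theta=60\ell$.

**Lemma 1.** Let $x_1,\dots,x_M$, with $M\le N$, be i.i.d. in the unit ball of $\mathbb H$, and let $V=M\,\mathbb Ex_1\otimes x_1$. With probability at least $1-1/N$,

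$$V\preceq2\sum_ix_i\otimes x_i+\theta I.$$

*Proof.* We use Minsker's Bernstein inequality [21, Section 3]. If $X_i$ are independent centered self-adjoint Hilbert–Schmidt operators with $\|X_i\|\le u$ and $\|\sum_i\mathbb EX_i^2\|\le v$, then for $x\ge\sqrt v+u/3$,

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|>x\Big)\le14\Big(1+\frac{\operatorname{tr}\sum_i\mathbb EX_i^2}v\Big)\exp\Big(-\frac{x^2/2}{v+ux/3}\Big).$$

Let $y_i=(V+\theta)^{-1/2}x_i$ and $X_i=y_i\otimes y_i-\mathbb Ey_i\otimes y_i$. Then $\|y_i\|^2\le1/\theta$ and $\sum_i\mathbb EX_i^2\preceq\theta^{-1}V(V+\theta)^{-1}$. We may therefore take $u=v=1/\theta$ and $x=1/2$. The probability is at most $14(1+N)e^{-3\theta/28}\le1/N$. Outside this event, $V-\sum_ix_i\otimes x_i\preceq\frac12(V+\theta I)$. □

*Proof of Proposition 4.* For $\nu\in\mathcal P_K$, the eigenvalues of $\Sigma_\nu$ after the $k$ largest sum to at most $d_k^2$. Hence, for all $M,\tau>0$,

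$$\int\|g\|_{M\Sigma_\nu,\tau}^2\,\nu(dg)=\operatorname{tr}\big(\tau\Sigma_\nu(M\Sigma_\nu+\tau)^{-1}\big)\le\frac{k\tau}M+d_k^2.\tag{12}$$

Let $k(\tau)=\#\{k\ge0:4d_k^2>\tau\}$, so that $d_{k(\tau)}^2\le\tau/4$. We claim that

$$\alpha:=\nu\big\{g:\|g\|_{M\Sigma_\nu,\tau}^2>\tau/2\big\}\le4k(\tau)/M.\tag{13}$$

Indeed, if $\alpha>0$, let $\nu'$ be $\nu$ conditioned on this set. Then $M\Sigma_\nu\succeq M\alpha\Sigma_{\nu'}$. Applying (12) to $\nu'$ gives $\tau/2\le k(\tau)\tau/(M\alpha)+\tau/4$, which is (13).

We deduce that, for both $A=N\Sigma$ and $A=S'$,

$$\mathbb P(\|f\|_{A,\tau}^2>\tau)\le\frac8N\min\{k(\tau),N\}.\tag{14}$$

For $A=N\Sigma$, take $\nu=\Pi$ and $M=N$ in (13). For $A=S'$, the Sherman–Morrison formula shows that the event equals $\{\|f\|^2_{S'+f\otimes f,\tau}>\tau/2\}$. We apply (13) to the empirical distribution of $f,f_1,\dots,f_{N'}$, with $M=N'+1\ge N/2$, and use exchangeability.

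If $[\|f\|_{A,\lambda}^2]_\lambda>\tau$, then $\|f\|^2_{A,\tau'}>\tau'$ for $\tau'=\max\{\tau,\lambda\}$. As $k(\tau')\le k(\tau)$, the probability of this event is bounded by the right-hand side of (14). Integrating over $\tau>0$ gives $\mathbb E[\|f\|_{A,\lambda}^2]_\lambda\le32\mathcal W$. The first two terms of $\Lambda$ are each at most $\mathcal W$, which proves the first claim.

Now let $f\otimes f\preceq b\Sigma$ almost surely, where $b=N/(200\ell)$. Then $\|\Sigma^{-1/2}f\|^2\le b$, and taking expectations shows that $\Sigma$ has rank at most $b$. So the second term of $\Lambda$ vanishes. The third vanishes because $f\otimes f\preceq N\Sigma$.

For the fourth, apply Lemma 1 on the range of $\Sigma$ to $x_i=(b\Sigma)^{-1/2}f_i$, $i\le N'$. Since $N'/b\ge\theta+2$, we get $S'\succeq b\Sigma\succeq f\otimes f$ with probability at least $1-1/N$. On this event $\|f\|_{S',\lambda}^2\le\lambda$ for all $\lambda$. Thus the fourth term is at most $L^2/N$. □

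### *4.3. Proof of Proposition 3*

Fix $k\ge1$ and write $\lambda=\lambda_k$. Let $D=\lambda^{1/2}(S+\lambda)^{-1/2}$, so that $\|h\|_k=\|Dh\|$. For a probability measure $\mu$ on $B_k$, let $\mathrm{pen}_k(g;\mu)$ be given by (6). For $\nu\in\mathcal P_K$, define

$$e(\nu)=\int\big(\|Dg\|-\sqrt\lambda\big)_+^2\,\nu(dg)+\sup_R\ \operatorname{tr}\Big(R\Big(D\Sigma_\nu D-\frac{2\theta\lambda}NI\Big)\Big),$$

where $R$ ranges over orthogonal projections of finite rank, including $R=0$. This functional is finite, convex and weakly lower semicontinuous. It measures how badly the training signals represent $\nu$. In Steps 1 and 2 the training signals are fixed.

**Step 1: one distribution.** Let $f\sim\nu$. Let $Q$ be the spectral projection of $D\Sigma_\nu D$ onto $[0,4\theta\lambda/N]$. Then $\mathbb E\|(I-Q)Df\|^2$ is at most twice the second term of $e(\nu)$. Moreover, $QD(N\Sigma_\nu+\lambda)DQ\preceq5\theta\lambda I$, which implies

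$$\|QDh\|^2\le5\theta\,\|h\|_{N\Sigma_\nu,\lambda}^2\qquad\text{for all }h.$$

Let $\mathrm{pr}$ be the metric projection onto the centered ball of radius $\sqrt\lambda$. Given any $Z'$ coupled with $f$, put $Z=D^{-1}\mathrm{pr}(QDZ')\in B_k$. Since $\mathrm{pr}$ is 1-Lipschitz,

$$\|f-Z\|_k^2\le2\big(\|Df\|-\sqrt\lambda\big)_+^2+2\|(I-Q)Df\|^2+2\|QD(f-Z')\|^2.$$

Also $I(f;Z)\le I(f;Z')$. If $\mu$ is the law of $Z$, the Gibbs variational principle applied to the law of $Z$ given $f$ yields

$$\mathbb E\,\mathrm{pen}_k(f;\mu)\le\mathbb E\|f-Z\|_k^2+a_k^2I(f;Z).$$

Optimizing over $Z'$, we obtain

$$\inf_\mu\Psi(\mu,\nu)\le10\theta\,\Phi(\nu),\qquad\text{where }\ \Psi(\mu,\nu)=\int\mathrm{pen}_k(g;\mu)\,\nu(dg)-4e(\nu).$$

**Step 2: all distributions at once.** The function $\Psi$ is convex in $\mu$. It is concave and upper semicontinuous in $\nu$, which ranges over the compact convex set $\mathcal P$. Under these conditions, Fan's minimax theorem [13, Theorem 2] gives $\inf_\mu\max_\nu\Psi=\max_\nu\inf_\mu\Psi$. Hence there is a measure $\mu_k$ with

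$$\max_{\nu\in\mathcal P}\Psi(\mu_k,\nu)<10\theta\,\Phi(\mathcal P)+L^2/N.\tag{15}$$

To choose it measurably, fix a weakly dense sequence of finitely supported laws on the ball of radius $\sqrt\lambda$. Let $\mu_k$ be the first of their images under $D^{-1}$ that satisfies (15). One exists because, by equicontinuity, weak convergence of $\mu$ implies uniform convergence of $\mathrm{pen}_k(\cdot\,;\mu)$ on $K$. For each member of the sequence, the left-hand side of (15) is continuous in the training signals, so the choice is measurable.

**Step 3: the true distribution.** We show that $\mathbb Ee(\Pi)\le2\Lambda(\Pi)$. Condition on $f_1,\dots,f_{N'}$, and put

$$\mathcal A=\{g:\|g\|_{S',\lambda}^2\le\lambda\},\qquad x=\int\big[\|g\|^2_{S',\lambda}\big]_\lambda\,\Pi(dg).$$

Split $\Sigma=\Sigma_{\rm in}+\Sigma_{\rm out}$ according to whether the signal lies in $\mathcal A$. Since $S\succeq S'$, the first term of $e(\Pi)$ and $\operatorname{tr}(D\Sigma_{\rm out}D)$ are both at most $x$.

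Apply Lemma 1 to the vectors $\mathbf 1_{\mathcal A}(f_i)(S'+\lambda)^{-1/2}f_i$ with $i>N'$. With probability at least $1-1/N$,

$$\tfrac N2\Sigma_{\rm in}\preceq2(S-S')+\theta(S'+\lambda)\preceq\theta(S+\lambda).$$

On this event $D\Sigma_{\rm in}D\preceq(2\theta\lambda/N)I$, so the second term of $e(\Pi)$ is at most $x$. It is always at most $L^2$. Therefore $\mathbb Ee(\Pi)\le2\,\mathbb Ex+L^2/N\le2\Lambda(\Pi)$.

As $f$ is independent of the training signals, (15) now gives $\mathbb E\,\mathrm{pen}_k(f)\le10\theta\,\Phi(\mathcal P)+9\Lambda(\Pi)$. Finally,

$$\mathbb E\|f\|_0^2\le\lambda_0+\mathbb E\big[\|f\|_{S',\lambda_0}^2\big]_{\lambda_0}\le\Lambda(\Pi).$$

Summing over $k$ proves the proposition. □

### *4.4. Lower bounds*

For $0<u\le1$ and $n\le m/4$, let $G$ be an $m\times n$ matrix with independent $\mathcal N(0,u/(4m))$ entries, independent of all other variables. The singular values of a standard Gaussian $m\times n$ matrix lie within $\sqrt n+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$ [28, Corollary 5.35]. Taking $x=\sqrt m/4$, we get

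$$\mathbb P\big(\text{all singular values of }G\text{ lie in }[\sqrt u/8,\sqrt u]\big)\ge1-2e^{-m/32}.\tag{16}$$

**Lemma 2.** Let $P:\mathbb H\to\mathbb R^n$ be linear and bounded, with $NP\Sigma P^*\preceq\lambda I$. Let $\mathbb P_x^u$ be the law of

$$\big((f_i,\ GPf_i+\delta\xi_i)_{i\le N},\ Gx+\sigma\xi\big).$$

Then

$$\mathrm{KL}(\mathbb P^u_x,\mathbb P^u_y)\le\min\Big\{\frac{u|x-y|^2}{8\sigma^2},\ \frac{u^2}{16m}\Big(\frac{(|x|^2-|y|^2)^2}{\sigma^4}+\frac{\lambda|x-y|^2}{\sigma^2\delta^2}\Big)\Big\}.$$

In particular, $\mathrm{KL}(\mathbb P_x^u,\mathbb P_y^u)\le2u|x-y|^2/a_\lambda^2$ if $|x|^2,|y|^2\le\lambda$.

*Proof.* Revealing $G$ gives the first bound. For the second, condition on the $f_i$ and divide each observation by its noise level. The $m$ coordinates then give independent centered Gaussian vectors in $\mathbb R^{N+1}$. Their covariance is $I+\frac u{4m}M_x$, where $M_x$ is the Gram matrix of $x/\sigma,Pf_1/\delta,\dots,Pf_N/\delta$.

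For covariances $A,B\succeq I$, the symmetrized relative entropy equals

$$\tfrac12\operatorname{tr}\big((A-B)B^{-1}(A-B)A^{-1}\big)\le\tfrac12\|A-B\|_F^2.$$

The second bound now follows from

$$\mathbb E\|M_x-M_y\|_F^2\le\frac{(|x|^2-|y|^2)^2}{\sigma^4}+\frac{2\lambda|x-y|^2}{\sigma^2\delta^2}.$$

For the last claim, use $(|x|^2-|y|^2)^2\le4\lambda|x-y|^2$, $\delta\le\sigma$, and $\min\{\sigma^{-2},\lambda/(m\sigma^2\delta^2)\}\le2/a_\lambda^2$. □

*Proof of Proposition 5.* Let $\hat f$ be any estimator whose risk under $\Pi$ is at most $r$ for all $\|T\|\le1$. Fix $\lambda>0$. We use $\hat f$ to construct a variable $Z$ for (4).

**Step 1: reduction.** Consider the coordinates of $\lambda^{1/2}(N\Sigma+\lambda)^{-1/2}f$ in an eigenbasis of $\Sigma$. Approximating all but the leading $\min\{\dim\mathbb H,N\}$ coordinates by zero costs at most $\Lambda=\Lambda(\Pi)$. By Assumption 2, the leading coordinates split into at most eight blocks of size at most $m/4$. Each block has the form $X=Pf$, where

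$$\|P\|\le1,\qquad NP\Sigma P^*\preceq\lambda I,\qquad|X|\le\|f\|_{N\Sigma,\lambda}.$$

It suffices to find, for each block, a variable $Z_0$ with

$$\mathbb E|X-Z_0|^2+a_\lambda^2I(f;Z_0)\le C\ell(r+\Lambda).\tag{17}$$

Indeed, these variables can be taken conditionally independent given $f$, and then mutual information is subadditive.

**Step 2: a sequence of experiments.** Let $\mathrm{pr}$ be the projection onto the centered ball of radius $\min\{\sqrt\lambda,L\}$, and put $\bar X=\mathrm{pr}(X)$. If $X\ne\bar X$, then $|X|^2>\lambda$. Hence $\mathbb E|X|^2\mathbf 1\{X\ne\bar X\}\le\Lambda$.

Let $u_j=2^{-j}$ for $j\ge0$. Given $f$, draw independent data sets $\mathcal D_j\sim\mathbb P_{\bar X}^{u_j}$, each with its own matrix $G_j$, training signals and noise. Put $Z_j=\mathrm{pr}(P\hat f(\mathcal D_j))$.

If $X=\bar X$, then $\mathcal D_j$ consists of the observations (1) and (2) for $T=G_jP$. On the event in (16), this operator satisfies $\|T\|\le1$ and $|Th|^2\ge u_j|Ph|^2/64$. That event fails with probability at most $2/N$. In all cases $|Z_j-\bar X|^2\le4\min\{\lambda,L^2\}$. Therefore

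$$u_j\,\mathbb E|Z_j-\bar X|^2\le64r+4\Lambda+8L^2/N\le r':=64r+12\Lambda.$$

**Step 3: chaining the information.** Let $I_j=I(f;\mathcal D_j)=I(\bar X;\mathcal D_j)$. Mutual information is bounded by the mean relative entropy to any reference law. Conditionally on $\mathcal D_{j+1}$, we use the reference law $\mathbb P_{Z_{j+1}}^{u_j}$. The chain rule and Lemma 2 give

$$I_j\le I_{j+1}+I(\bar X;\mathcal D_j\mid\mathcal D_{j+1})\le I_{j+1}+\mathbb E\,\mathrm{KL}\big(\mathbb P^{u_j}_{\bar X},\mathbb P^{u_j}_{Z_{j+1}}\big)\le I_{j+1}+\frac{4r'}{a_\lambda^2}.$$

For $j=\lceil\log_2N\rceil$, the reference law $\mathbb P_0^{u_j}$ gives $I_j\le2L^2/(Na_\lambda^2)\le r'/a_\lambda^2$. Hence $a_\lambda^2I(f;Z_0)\le a_\lambda^2I_0\le C\ell r'$. Since also $\mathbb E|X-Z_0|^2\le2\Lambda+2r'$, this proves (17). □

*Proof of Proposition 6.* Let $1\le M\le N$ and $k=16M+8$, and suppose that $\eta=d_{k-1}>0$. Then $\dim\mathbb H\ge k$, so $M\le m$ by Assumption 2.

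Choose $k$ points of $K$ whose Gram matrix $A$ has maximal determinant. By maximality, each point is at distance at least $\eta$ from the span of the others. Thus the diagonal entries of $A^{-1}$ are at most $\eta^{-2}$. It follows that $A\succeq\frac{\eta^2}2Q$ for an orthogonal projection $Q$ of rank at least $k/2$.

We use restricted invertibility [24, Theorem 2, with $\epsilon=1/2$]. Every nonzero matrix $Q$ with $k$ columns has $\lfloor\|Q\|_F^2/(4\|Q\|^2)\rfloor$ columns whose Gram matrix has all eigenvalues at least $\|Q\|_F^2/(4k)$. Consequently, $2M+1$ of our points have Gram matrix $\succeq\frac{\eta^2}{16}I$. Call them $g_0$ and $g_j^\pm$, $j=1,\dots,M$.

Let $e_j$ be the standard basis of $\mathbb R^m$. For $\omega\in\{\pm1\}^M$, define

$$T_\omega g_0=0,\qquad T_\omega g_j^\pm=\pm\omega_j\frac\eta6e_j,$$

and let $T_\omega$ vanish on the orthogonal complement of these points. Then $\|T_\omega\|^2\le16/18$, and $|T_\omega h|$ does not depend on $\omega$.

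Let $\omega$ be uniform. Let $\Pi$ give mass $1/(4N)$ to each $g_j^\pm$ and the remaining mass to $g_0$. With probability at least $M/(4N)$, the signal $f$ belongs to a pair $\{g_j^+,g_j^-\}$ of which neither element occurs in the training set. Given the data, both elements are then equally likely, and the conditional risk is at least $\eta^2/36$. Hence

$$\mathcal R(\mathcal P_K)\ge\frac{M\,d_{16M+7}^2}{144N}.$$

For $23\le j<N$, take $M=\lfloor(j-7)/16\rfloor\ge j/40$ to obtain $d_j^2\le CN\,\mathcal R(\mathcal P_K)/j$. For $j<23$ we have $d_j\le L$. Summing over $j$ finishes the proof. □

### *4.5. Entropy bound and examples*

*Proof of Proposition 1.* Fix $\Pi$ and $\lambda$. By (12), the choice $Z=0$ in (4) costs at most $d_k^2+k\lambda/N$. Taking for $Z$ the nearest center of a minimal covering costs at most $\eta^2+\sigma^2H(\eta)+m\sigma^2\delta^2H(\eta)/\lambda$. The smaller of the two terms that depend on $\lambda$ is at most their geometric mean. □

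*Verification of Example 1.* By irreducibility, every invariant distribution has a second moment operator proportional to the identity. Applying this to the orbit of a unit vector gives $d_j^2\ge1-j/n$. Hence $\mathcal W\asymp\min\{1,n/N\}$. Proposition 1, with $\eta=N^{-1/2}$ and $d_n=0$, gives the upper bound in (7).

For $0<r\le1$, the set $K$ contains $2^k$ points of norm at most $r$ with mutual distances at least $r/2$. Let $f=Of^0$, where $f^0$ is uniform on these points and $O$ is an independent Haar distributed element of the group. Then $\Sigma\preceq(r^2/n)I$. For $\lambda=Nr^2/n$ we therefore have $\|h\|_{N\Sigma,\lambda}^2\ge\|h\|^2/2$.

Let $Z$ be generated from $f$. If $\mathbb E\|f-Z\|^2\le r^2/160$, then $f^0$ can be decoded from $(O,Z)$ with error probability at most $1/10$. Fano's inequality then gives $I(f;Z)\ge I(f^0;Z\mid O)\ge ck$. Thus

$$\Phi(\mathcal P_K)\ge c\min\Big\{r^2,\ \sigma^2k+\frac{\sigma^2\delta^2mnk}{Nr^2}\Big\}.$$

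Choose $r^2=\min\{1,\sigma^2k+\sigma\delta\sqrt{mnk/N}\}$ and apply Theorem 1(b). □

*Verification of Example 2.* The rate for $K$ is given by (7). Write $K'=K_1\cup K_2$, where $K_1$ is the $k$-dimensional ball and $K_2$ consists of the 1-sparse vectors. Both contain $0$.

Split a random signal in $K'$ as $f=f\mathbf 1_{K_1}(f)+f\mathbf 1_{K_1^c}(f)$. The second moment operator of each part is dominated by that of $f$. Encoding the parts separately therefore gives

$$\Phi(\mathcal P_{K'})\le2\Phi(\mathcal P_{K_1})+2\Phi(\mathcal P_{K_2}).$$

By Proposition 1, this is at most $\sigma^2k+\sigma\delta\sqrt{m(k^2+n)/N}+1/N\le Cn^{-1/4}$, up to logarithms. Since $\mathcal W\asymp n/N=n^{-1/4}$, Theorem 1(b) gives the claim. □

### *4.6. Proof of Theorem 2*

**Upper bound.** Define real numbers $0\le j_0\le j_1$ by $2^{-j_0s}=2^{-j_1t}=\varepsilon$. By (5), $\varepsilon^2\ge1/N$ and $2^{j_1d}\le N$. Every $g\in\mathcal B$ satisfies $\|Q_ig\|_{L^2}\le C2^{-it}$, and $\mathcal B$ is compact in $L^2$.

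**Step 1: one problem for each output level.** Let $\mathbb H_j$ be $L^2$ with the equivalent norm

$$\|h\|_{(j)}^2=\sum_i\min\{1,2^{2(i-j)t}\}\,\|Q_ih\|_{L^2}^2,$$

and let $T_j=2^{j\beta}Q_jT/(2\kappa)$. Apply the $H^t$ bound of Definition 3 to the levels $i\le j$ of $h$, and the $L^2$ bound to the other levels. This gives $\|T_jh\|_{L^2}\le\|h\|_{(j)}$.

After rescaling, the level $j$ coefficients of the data thus follow (1) and (2) on $\mathbb H_j$. The operator is $T_j$, we have $m=n_j$, and the noise levels are $2^{j\beta}\sigma/(2\kappa)$ and $2^{j\beta}\delta/(2\kappa)$. Let $\Gamma^{(j)}$, $\Phi_j$ and $\mathcal W_j$ refer to this problem, with $K=\mathcal B$ and $\mathcal P=\mathcal P_{\mathcal B}$.

Let $\hat f$ minimize $\sum_{j\le j_1}\Gamma^{(j)}$ over $\mathcal B$. Adding the bounds of Proposition 2 and using Propositions 3 and 4, we get

$$\mathbb E\sum_{j\le j_1}\|T_j(\hat f-f)\|_{L^2}^2\le C\ell^4\sum_{j\le j_1}(\Phi_j+\mathcal W_j).$$

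For $h\in\mathcal B-\mathcal B$ we have $\|h\|_{(j)}^2\le C(j+1)2^{-2jt}$, so the levels $j>j_1$ contribute at most $C\ell\varepsilon^2$. Moreover, Definition 3 gives $\|h\|_{L^2}^2\le4\kappa^4\sum_j\|T_jh\|^2_{L^2}$. As $j_1\le C\ell$, it remains to show that $\Phi_j+\mathcal W_j\le C\ell^2\varepsilon^2$ for $j\le j_1$.

Truncating the wavelet expansion gives $d_k\le C(k+1)^{-t/d}$ in $\mathbb H_j$. Hence $\mathcal W_j\le C\ell\varepsilon^2$.

**Step 2: covering numbers.** Put $M(x)=2^{j_0d}$ on $[0,j_0]$. If $p\ge2$, then $j_0=j_1$. If $p<2$, put

$$M(x)=(2^{-xt}/\varepsilon)^{2p/(2-p)}\qquad\text{on }[j_0,j_1].$$

The two definitions agree at $j_0$, and $M\ge1$ is nonincreasing.

To approximate $g\in\mathcal B$ in $\mathbb H_j$, first discard the levels above $j_1$, with error $C\varepsilon$. For a level $i\le j_1$, let $x=\max\{i,j\}$. If $x\le j_0$, keep all $n_i\le2^dM(j)$ coefficients. Otherwise $p<2$, and the coefficients, weighted as in $\|\cdot\|_{(j)}$, have $\ell^p$ norm at most $2^{-xt}$. Keeping the largest $\lceil M(x)\rceil\le2M(j)$ of them leaves an error of at most $2^{-xt}M(x)^{1/2-1/p}=\varepsilon$.

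Finally, round the retained weighted coefficients to multiples of $\varepsilon/\sqrt N$. There are at most $C\ell M(j)$ of them, each with at most $CN$ possible positions and $CN$ possible values. Therefore $H(C\varepsilon\sqrt\ell)\le C\ell^2M(j)$ in $\mathbb H_j$.

**Step 3: the bound on $\Phi_j$.** Apply Proposition 1 with $k=\sum_{i\le j_1}n_i\le C2^{j_1d}$, for which $d_k\le C\varepsilon$. It gives $\Phi_j\le C\ell^2\big(\varepsilon^2+A(j)+\sqrt{B(j)}\big)$, where

$$A(x)=\sigma^22^{2x\beta}M(x),\qquad B(x)=\sigma^2\delta^22^{x(4\beta+d)}M(x)\,\frac{2^{j_1d}}N .$$

Both functions are nondecreasing on $[0,j_0]$ and log-affine on $[j_0,j_1]$. It therefore suffices to bound them at $j_0$ and $j_1$.

The first term of (5) gives $A(j_0)=\sigma^2\varepsilon^{-(2\beta+d)/s}\le\varepsilon^2$. Hence also $B(j_0)\le A(j_0)^2\le\varepsilon^4$. If $p<2$, the second and third terms of (5) give

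$$A(j_1)=\sigma^2\varepsilon^{-2\beta/t}\le\varepsilon^2,\qquad B(j_1)=\frac{\sigma^2\delta^2}N\,\varepsilon^{-(4\beta+2d)/t}\le\varepsilon^4.$$

This proves the upper bound.

**Lower bound.** Put $r_j=2^{-jt-1}$. Level $j$ has an orthonormal basis $(e_\alpha)$ with $\pm r_je_\alpha\in\mathcal B$. For $p\le2$, take the wavelets. For $p>2$, take coefficient vectors from the real discrete Fourier basis, whose entries are bounded by $\sqrt{2/n_j}$.

Let $T^0=\sum_j2^{-j\beta}Q_j\in\mathcal T$. It stays in $\mathcal T$ if its block at one level $j$ is replaced by $2^{-j\beta}U$, where $U$ has singular values in $[1/8,1]$. We treat the terms of (5) separately.

*First and second terms.* Take $T=T^0$ and a fixed $\Pi$, so that the training data are independent of $(f,Y)$. For the first term, give $f$ independent symmetric coefficients $\pm2^{-j(s+d/2)-d}$ at the first level $j$ with $2^{-j(s+\beta+d/2)}\le\sigma$. For the second, take $f=\pm r_je_1$ at the first level with $2^{-j(t+\beta)}\le\sigma$. In both cases each sign is observed with signal-to-noise ratio at most one. The Bayes risks are therefore at least $c2^{-2js}$ and $cr_j^2$, as required.

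*Third term.* Let $j\ge7$, $m=n_j$ and $n=\lfloor m/4\rfloor$. Let $\Pi$ be uniform on $\{\pm r_je_\alpha:\alpha\le n\}$. Let $U$ act on the span of these vectors as the Gaussian matrix $G$ with $u=1$. Extend it by an isometry from the orthogonal complement of this span onto that of the range of $G$. By (16), the resulting operator lies in $\mathcal T$ with probability at least $19/20$.

The data at the other levels are pure noise. Apply Lemma 2 with noise levels $2^{j\beta}\sigma$ and $2^{j\beta}\delta$, and with $\lambda=Nr_j^2/n$. Given the index $\alpha$ of $f$, the relative entropy between the two signs is at most

$$C\,\frac{N\,2^{-j(4t+4\beta+2d)}}{\sigma^2\delta^2}.$$

Choose the first $j\ge7$ for which this bound is at most $1/2$. By Pinsker's inequality, every test of the sign errs with probability at least $1/4$. Hence, with probability at least $1/5$, the operator lies in $\mathcal T$ and $\|\hat f-f\|_{L^2}\ge r_j$. The minimax risk is thus at least

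$$r_j^2/5\ \ge\ c\,(\sigma^2\delta^2/N)^{t/(2t+2\beta+d)}.$$

*Fourth term.* Let $2^{jd}\le N$, and let $U$ be diagonal in the basis $(e_\alpha)$, with independent uniform signs. Let $\Pi$ give mass $1/(4N)$ to each of the points $\pm r_je_\alpha$ with $\alpha\le2^{jd}$, and the remaining mass to $0$. With probability at least $2^{jd}/(4N)$, the signal is nonzero and its direction does not occur in the training set. Its sign is then uniform given the data, so the risk is at least $2^{jd}r_j^2/(4N)$. Taking $j=0$ gives $c/N$, and taking the largest admissible $j$ gives $cN^{-2t/d}$. □
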